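\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\P{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Corrected Sharp Bound for On-Off Flows,\\ Proved without Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sharp per-flow delay bounds of Ciucu, Poloczek, and Schmitt rest on a sample-path bound for a stable queue fed by $n$ independent, identically distributed, stationary Markov-Modulated On-Off (MMOO) flows. As printed, that bound is false: we give a family of examples, with threshold zero, in which it fails by an unbounded factor. It becomes true, with the same constants and for the whole parameter range, once the event is restricted to a non-empty queue at the arrival time of the tagged bit. We prove this form by a short argument which uses no martingale, eigenvalue problem, or moment generating function. The bound is obtained as a ratio of two probabilities concerning $n$ isolated queues with one flow each. A delayed bit always satisfies the restriction, so the delay bounds for FIFO, SP, EDF, and GPS scheduling follow.
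\end{abstract}

\section{Introduction}
Exponential bounds on queueing metrics are mostly obtained in one of two ways. The stochastic network calculus (SNC) traditionally combines the Union and Chernoff bounds (see Chang~\cite{Chang}); this copes well with scheduling but poorly with bursty arrivals. The other way, due to Kingman~\cite{Kingman64}, applies a maximal inequality to an exponential martingale. It was carried over to Markovian arrivals by Buffet and Duffield~\cite{Buffet} and Duffield~\cite{Duffield}, and to the fluid model of Anick, Mitra, and Sondhi~\cite{AMS} by Palmowski and Rolski~\cite{PR}. These martingale results concern the aggregate queue.

Ciucu, Poloczek, and Schmitt~\cite{CPS13} brought the two lines together. In their setting, two aggregates $A_1$ and $A_2$, made of $n_1$ and $n_2$ independent and identically distributed stationary MMOO sub-flows, share a stable server of rate $C=nc$, where $n=n_1+n_2$. Their main result (\cite{CPS13}, Theorem~1) asserts that, for all $0\le u\le t$ and $\sigma$,
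\begin{equation}
\P\Big(\sup_{0\le s<t-u}\{A_1(s,t-u)+A_2(s,t)-C(t-s)\}>\sigma\Big)\le K^ne^{-\gamma(C_1u+\sigma)}~,\label{eq:printed}
\end{equation}
with $C_1=n_1c$ and explicit constants $K<1$ and $\gamma>0$. Suitable choices of $u$ and $\sigma$ then give \textit{per-flow} delay bounds for several schedulers.

The proof in~\cite{CPS13} splices two exponential martingales and applies optional sampling. This approach was pursued in~\cite{CPS14,CPS16} and by Poloczek and Ciucu~\cite{PC14}, for whom multiplexing amounts to multiplying martingales and scheduling to shifting them in time. At the aggregate level one can instead use integral inequalities (see Kingman~\cite{Kingman70} and Liu \textit{et al.}~\cite{LNT}) or a change of measure (see Ciucu \textit{et al.}~\cite{CMR}). All these methods begin by constructing an exponential transform matched to the arrivals. Is such a construction needed for MMOO flows?

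We show that it is not. It is enough to solve the queue with a \textit{single} sub-flow, which is an exercise on memorylessness, and then to apply the strong Markov property once more. Multiplexing and scheduling require no further calculation, and the prefactor $K^n$ appears directly in its final form.

One qualification is unavoidable: Eq.~(\ref{eq:printed}) cannot be proved as printed, because it is false, even for $\sigma=0$. Under the hypotheses of~\cite{CPS13} we prove the following.
\begin{itemize}
\item The bound holds with the same $K^n$ and $\gamma$, for all $0\le u\le t$ and all real $\sigma$, if the event is intersected with the event that the queue is non-empty at time $t-u$ (Theorem~\ref{th:main}). This yields the FIFO, SP, EDF, and GPS delay bounds. It also yields Eq.~(\ref{eq:printed}) verbatim when $\sigma\ge(n_2P-C)u$, where $P$ is the peak rate of a sub-flow.
\item Without this restriction, no universal constant factor makes Eq.~(\ref{eq:printed}) true at $\sigma=0$ (Theorem~\ref{th:counter}).
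\item For the unrestricted event and $\sigma\ge-C_1u$, the bound holds with $K^{n_2}$ in place of $K^n$ (Theorem~\ref{th:unres}, in the Appendix).
\end{itemize}

Section~\ref{sec:idea} explains informally the idea of the proof and the defect of Eq.~(\ref{eq:printed}). Section~\ref{sec:model} fixes the notation. Section~\ref{sec:bounds} contains the proof, the delay bounds, the counterexample, and a comparison with the martingale argument. Section~\ref{sec:concl} concludes.

\section{One Bounding Step and One Pitfall}\label{sec:idea}
To bound the probability of an event $E$, one can look for an event $F$ whose probability is known and which $E$ makes more likely, and write
\begin{equation}
\P(E)\le\frac{\P(F)}{\P(F\mid E)}~.\label{eq:ratio}
\end{equation}
This device is classical; it underlies the maximal inequalities of L\'evy and Ottaviani. Our contribution is the choice of $F$. Imagine that every sub-flow also feeds a \textit{private} queue of rate $c$, and let $F$ be the event that all $n$ private queues exceed a high level $y$. The private queues are independent, so $\P(F)$ is a product. An overflow $E$ of the \textit{shared} queue gives them a head start. Since their tails are exactly exponential, only the total head start matters, and not how it is split among the sub-flows. The level $y$ then cancels in Eq.~(\ref{eq:ratio}).

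The pitfall concerns the prefactor. Both here and in~\cite{CPS13}, the gain $K^n$ arises because a path can climb through a level only while the arrival rate is at least $C$, i.e., while many sub-flows are `On'. A path which \textit{starts} above the level need not climb at all. For instance, let $u=0<t$ and $\sigma\uparrow0$. The left side of Eq.~(\ref{eq:printed}) equals $1$, whereas the right side tends to $K^n<1$.

Requiring $\sigma\ge0$ does not remove the problem, because for $u>0$ the term $A_2(t-u,t)-Cu$ can exceed $\sigma$ by itself. The stopping time in the proof from~\cite{CPS13} then equals $u$, and the claim made there, that the arrival rate at this time is at least $C$, can fail. A non-empty queue at time $t-u$ guarantees that the path does climb.

\section{Queueing Model}\label{sec:model}
A work-conserving fluid server of rate $C=nc$ has an infinite buffer, which is empty at time $0$. It is fed by a \textit{through} flow $A_1$ and a \textit{cross} flow $A_2$, consisting of $n_1$ and $n_2$ sub-flows. We write $A_i(s,t)$ for the arrivals during $[s,t]$, and put $C_i:=n_ic$. By Reich's equation, the total backlog is
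\begin{equation*}
B(t)=\max_{0\le s\le t}\{A_1(s,t)+A_2(s,t)-C(t-s)\}~.
\end{equation*}
Let $\Phi(t,u)$ denote the supremum in Eq.~(\ref{eq:printed}). It is $-\infty$ for $u=t$. For $u<t$, continuity of the arrivals gives
\begin{equation}
\Phi(t,u)=B(t-u)+A_2(t-u,t)-Cu~.\label{eq:phi}
\end{equation}

The $n$ sub-flows are independent. Each transmits at rate $PZ(\cdot)$, where $Z$ is a stationary Markov process which jumps from $0$ (`Off') to $1$ (`On') at rate $\mu>0$, and back at rate $\lambda>0$. Such a process extends to all real times and is reversible. We put $p:=\frac{\mu}{\lambda+\mu}$ and $\rho:=\frac{pP}{c}$ and assume, as in~\cite{CPS13}, that $\rho<1$ and $P>c$. Define
\begin{equation}
\gamma:=\frac{\lambda}{P-c}-\frac{\mu}{c}=\frac{(\lambda+\mu)(1-\rho)}{P-c}~,\qquad
\beta:=\frac{\mu(P-c)}{\lambda c}=\frac{\rho-p}{1-p}~,\qquad
K:=\rho\,\beta^{\frac cP-1}~.\label{eq:const}
\end{equation}
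Thus $\gamma>0$ and $0<\beta<1$. Because $\frac cP=\frac p\rho$, the constants $K$ and $\gamma$ are those of~\cite{CPS13}.

\section{Sharp Bounds for MMOO Processes}\label{sec:bounds}
The only computation we need concerns one sub-flow served at rate $c$. The formula is classical (it is the one-source case of~\cite{AMS}); we prove it so that the argument is complete.

\begin{lemma}{(\textsc{Single Sub-Flow})}\label{lm:one}
Let $X(r):=\int_0^r(PZ(v)-c)\,dv$. For $y\ge0$ and $z\in\{0,1\}$,
\begin{equation*}
f_z(y):=\P\Big(\sup_{r\ge0}X(r)>y~\Big|~Z(0)=z\Big)=\beta^{1-z}e^{-\gamma y}~.
\end{equation*}
If $Z$ starts in the steady-state, then $\P(\sup_{r\ge0}X(r)>y)=\rho e^{-\gamma y}$.
\end{lemma}

\begin{IEEEproof}
The path $X$ is continuous and can pass above a level only in the `On' state. Restarting at that moment gives $f_1(y+y')=f_1(y)f_1(y')$. The function $f_1$ is positive and non-increasing, and it tends to $0$ because $X(r)/r\to pP-c<0$ a.s. Hence $f_1(y)=e^{-gy}$ for some $g>0$.

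An `Off' period lowers $X$ by an exponential amount of rate $b:=\frac\mu c$, and an `On' period raises it by an exponential amount of rate $a:=\frac{\lambda}{P-c}$. Conditioning on the first period gives
\begin{equation*}
f_0(y)=\frac{b}{b+g}\,e^{-gy}\qquad\textrm{and}\qquad e^{-gy}=e^{-ay}+\int_0^yae^{-av}f_0(y-v)\,dv~.
\end{equation*}
Differentiating the second identity at $y=0$ yields $g=a(1-f_0(0))=\frac{ag}{b+g}$. Therefore $g=a-b=\gamma$ and $f_0(0)=\frac ba=\beta$. Finally, $p+(1-p)\beta=\rho$.
\end{IEEEproof}

\subsection{Sample-Path and Delay Bounds}

\begin{theorem}{(\textsc{Sample-Path Bound})}\label{th:main}
In the model of Section~\ref{sec:model}, for all $0\le u\le t$ and all real $\sigma$,
\begin{equation}
\P\big(\Phi(t,u)>\sigma,~B(t-u)>0\big)\le K^ne^{-\gamma(C_1u+\sigma)}~.\label{eq:main}
\end{equation}
\end{theorem}

\medskip

If $B(t-u)=0$, then $\Phi(t,u)\le(n_2P-C)u$ by Eq.~(\ref{eq:phi}). So for $\sigma\ge(n_2P-C)u$ the backlog condition is redundant, and Eq.~(\ref{eq:main}) coincides with Eq.~(\ref{eq:printed}). This includes the case $u=0$, $\sigma\ge0$, which is the aggregate bound of Palmowski and Rolski~\cite{PR}.

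\begin{IEEEproof}
We read time backwards from $t$. For $r\ge0$, let $Z_k(r)$ be the state of sub-flow $k$ at time $t-r$, taken right-continuous in $r$. By reversibility, $Z_1,\dots,Z_n$ are independent copies of $Z$; let $\mathcal F_r$ be their joint history. Put $u_k:=u$ for through sub-flows and $u_k:=0$ for cross sub-flows, and define
\begin{equation*}
X_k(r):=\int_{u_k}^r(PZ_k(v)-c)\,dv\qquad\textrm{for }r\ge u_k~.
\end{equation*}
On $[u,t]$, the sum $X:=\sum_kX_k$ is continuous and piecewise linear, with right slope $P\sum_kZ_k-C$, and
\begin{equation*}
X(r)=A_1(t-r,t-u)+A_2(t-r,t)-Cr+C_1u~.
\end{equation*}

Let $x:=C_1u+\sigma$. The event in Eq.~(\ref{eq:main}) says that the maximum of $X$ over $[u,t]$ exceeds both $x$ and $X(u)$. Just before it first attains this maximum, $X$ is above $x$ and rising. The event is therefore contained in $\{T\le t\}$, where $T$ is the stopping time
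\begin{equation*}
T:=\inf\Big\{r\ge u:~X(r)\ge x~\textrm{ and }~P\sum_kZ_k(r)\ge C\Big\}~.
\end{equation*}
By right-continuity, both inequalities hold at $T$ whenever $T$ is finite.

Now put $y:=Pt$, and let $F$ be the event that $\sup_{r\ge u_k}X_k(r)>y$ for \textit{every} $k$. By independence and Lemma~\ref{lm:one},
\begin{equation}
\P(F)=\rho^ne^{-\gamma ny}~.\label{eq:F}
\end{equation}
On $\{T\le t\}$ we have $X_k(T)\le y$ for all $k$. By the strong Markov property, the sub-flows continue after $T$ independently, from the states $Z_k(T)$. Hence Lemma~\ref{lm:one} gives, on $\{T\le t\}$,
\begin{equation}
\P(F\mid\mathcal F_T)\ge\prod_{k=1}^n\beta^{1-Z_k(T)}e^{-\gamma(y-X_k(T))}\ge\beta^{n-\frac CP}e^{-\gamma(ny-x)}~,\label{eq:cond}
\end{equation}
where the last step uses the two inequalities that hold at $T$. Comparing Eqs.~(\ref{eq:F}) and~(\ref{eq:cond}), we obtain
\begin{equation*}
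\P(T\le t)\le\frac{\rho^ne^{-\gamma ny}}{\beta^{n-\frac CP}e^{-\gamma(ny-x)}}=K^ne^{-\gamma x}~,
\end{equation*}
as claimed.
\end{IEEEproof}

\medskip

We next check that the backlog condition costs nothing in the applications. Let $n_1\ge1$, let $D_1(t)$ be the through flow's departures up to time $t$, and let the bits of each flow leave in their order of arrival. Fix $0\le d\le t$ and put $\tau:=t-d$. The virtual delay $W_1(t)$ exceeds $d$ exactly when $A_1(0,\tau)>D_1(t)$, i.e., when some through bits which arrived by time $\tau$ are still queued at time $t$. Thus, for any scheduler,
\begin{equation*}
W_1(t)>d\quad\Longrightarrow\quad B(\tau)>0~.
\end{equation*}
The choices of $u$ and $\sigma$ below follow~\cite{CPS13}.

\subsubsection{FIFO}
If $W_1(t)>d$, the server spends all of $[\tau,t]$ on bits present at time $\tau$, without finishing them. So $\Phi(\tau,0)=B(\tau)>Cd$, and Theorem~\ref{th:main} gives
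\begin{equation*}
\P\big(W_1(t)>d\big)\le K^ne^{-\gamma Cd}~.
\end{equation*}

\subsubsection{SP}
Let the cross flow have priority. During $[\tau,t]$ the server now also works on new cross bits, so $W_1(t)>d$ implies $B(\tau)+A_2(\tau,t)>Cd$, i.e., $\Phi(t,d)>0$. Hence
\begin{equation*}
\P\big(W_1(t)>d\big)\le K^ne^{-\gamma C_1d}~.
\end{equation*}

\subsubsection{EDF}
Let $d_1^*$ and $d_2^*$ be the relative deadlines of the two flows. Suppose first that $d_1^*\ge d_2^*$, and put $u:=\min\{d_1^*-d_2^*,d\}$. Among the cross bits arriving in $[\tau,t]$, only those arriving by $\tau+u$ can overtake the through bits present at time $\tau$. So $W_1(t)>d$ implies $\Phi(\tau+u,u)>C(d-u)$, and
\begin{equation*}
\P\big(W_1(t)>d\big)\le K^ne^{\gamma C_2\min\{d_1^*-d_2^*,d\}}e^{-\gamma Cd}~.
\end{equation*}

Suppose next that $u:=d_2^*-d_1^*>0$. The through bits arriving by $\tau$ and the cross bits arriving by $\tau-u$ have precedence over all other bits, and $W_1(t)>d$ forces their backlog at time $\tau$ to exceed $Cd$. By Reich's equation for these bits, at least one of
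\begin{equation*}
B(\tau-u)+A_1(\tau-u,\tau)-Cu>Cd\qquad\textrm{and}\qquad\max_{0\le s\le\tau}\{A_1(s,\tau)-C(\tau-s)\}>Cd
\end{equation*}
holds. If $\tau\le u$ or $B(\tau-u)=0$, then the second one holds. We may therefore apply Theorem~\ref{th:main} to the first with the two flows exchanged, and to the second with the through flow alone. This gives
\begin{equation}
\P\big(W_1(t)>d\big)\le K^ne^{\gamma C_2(d_1^*-d_2^*)}e^{-\gamma Cd}+(K')^{n_1}e^{-\gamma'Cd}~,\label{eq:edf}
\end{equation}
where $K'$ and $\gamma'$ are given by Eq.~(\ref{eq:const}) for the per-flow capacity $c'=C/n_1$. The last term is absent if $c'\ge P$.

\subsubsection{GPS}
With normalized weight $\phi_1$, the through flow is served at rate at least $\phi_1C$ while it is backlogged. So $W_1(t)>d$ implies $A_1(s,\tau)>\phi_1C(t-s)$, where $s<\tau$ is the start of its current backlogged period. Assume that $c':=\phi_1C/n_1$ lies in $(pP,P)$. Theorem~\ref{th:main} for the through flow alone, with $u=0$ and with the constants $K'$ and $\gamma'$ for this $c'$, gives
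\begin{equation}
\P\big(W_1(t)>d\big)\le(K')^{n_1}e^{-\gamma'\phi_1Cd}~.\label{eq:gps}
\end{equation}
The exponent $n_1$ in Eqs.~(\ref{eq:edf}) and~(\ref{eq:gps}) is printed as $n$ in~\cite{CPS13}, where these terms are derived after setting $n_2=0$.

\subsection{A Counterexample to the Unrestricted Bound}
The example from Section~\ref{sec:idea} used a negative threshold. The next one has $\sigma=0$, the value needed for SP scheduling.

\begin{theorem}{(\textsc{Failure without the Backlog Condition})}\label{th:counter}
For an integer $w\ge2$, let
\begin{equation*}
P=\lambda=1~,\quad\mu=w^{-4}~,\quad n=2w~,\quad n_2=2~,\quad C=2-\tfrac3w~,\quad t>u=w^2~.
\end{equation*}
Then $\rho<1$ and $P>c$, and as $w\to\infty$,
\begin{equation*}
\frac{\P(\Phi(t,u)>0)}{K^ne^{-\gamma C_1u}}\ge\big(e^{-5}-o(1)\big)\,w~.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Here $c=\frac{2w-3}{2w^2}$, so that $p<w^{-4}<c<1$. Moreover, $c\sim w^{-1}$, $\rho\sim w^{-3}$, and $Cu=2u-3w$.

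We first bound the numerator. By Eq.~(\ref{eq:phi}), $\Phi(t,u)>0$ whenever $A_2(t-u,t)>Cu$. With probability $(1-p)^2(1-e^{-\mu w})^2\sim w^{-6}$, both cross sub-flows are `Off' at time $t-u$ and turn `On' within $w$ time units. Given this, the lengths $U_1$ and $U_2$ of the two `On' periods are independent unit exponentials, and
\begin{equation*}
A_2(t-u,t)\ge\min\{U_1,u-w\}+\min\{U_2,u-w\}~.
\end{equation*}
The right side exceeds $Cu$ if $u-2w<U_1<u-w$ and $U_2>Cu-U_1$. This has probability
\begin{equation*}
\int_{u-2w}^{u-w}e^{-v}e^{-(Cu-v)}\,dv=we^{-Cu}~.
\end{equation*}
The numerator is thus at least $(1-o(1))\,w^{-5}e^{-Cu}$.

For the denominator, $\beta=\rho\frac{1-c}{1-p}$ gives $K=\rho^c\big(\frac{1-p}{1-c}\big)^{1-c}\le(e\rho)^c$. Hence $K^n\le(e\rho)^{2-3/w}\sim e^2w^{-6}$. Also, since $C_1=C-2c$,
\begin{equation*}
\gamma C_1u=\frac{(C-2c)u}{1-c}-\mu n_1u=Cu-\frac{3wc}{1-c}-\mu n_1u=Cu-3+o(1)~.
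\end{equation*}
The denominator is thus at most $(e^5+o(1))\,w^{-6}e^{-Cu}$.
\end{IEEEproof}

The example does not contradict the SP delay bound. It relies on a long cross burst which starts \textit{after} time $t-u$, and such a burst cannot delay a bit that found the queue empty at time $t-u$.

\subsection{Comparison with the Martingale Proof}
We have kept two ideas from~\cite{CPS13}: reversing time, and stopping at a moment when the arrival rate is at least $C$. The proof given there has five further ingredients:
\begin{enumerate}
\item exponential martingales for the two aggregate birth-death processes, quoted from~\cite{PR};
\item a lemma on products of independent martingales;
\item a switching lemma, which splices the martingales at time $u$;
\item the Optional Sampling theorem, with a truncation and a limit;
\item summation identities over the stationary distributions, quoted from~\cite{PR}, which produce $K^n$.
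\end{enumerate}
All five are replaced by Lemma~\ref{lm:one}, used once in Eq.~(\ref{eq:F}) and once in Eq.~(\ref{eq:cond}). The time shift needs no treatment, since $\P(F)$ does not depend on the starting times $u_k$. The constants need not be guessed either. In $K^n=\rho^n/\beta^{n-C/P}$, the numerator is the probability that all private queues are busy. The denominator charges a factor $\beta$ for each of the at most $n-C/P$ sub-flows which are `Off' at time $T$.

The two proofs are related. For $u\le r\le t$, the conditional probability $\P(F\mid\mathcal F_r)$ is, up to normalization, the martingale of~\cite{CPS13}. The saving is that this process never has to be constructed or shown to be a martingale. In return, we rely on the exactly exponential tail of a two-state source, and we make no claim about the general Markov fluids treated in the appendix of~\cite{CPS13}.

\section{Conclusions}\label{sec:concl}
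For homogeneous MMOO flows, the sharp per-flow bounds of SNC follow from the single-source queue and one conditional probability. The sample-path bound of~\cite{CPS13} needs a correction, namely that the queue be non-empty when the tagged bit arrives. Its constants, and the delay bounds drawn from it, are unaffected. We leave open the exact set of parameters for which Eq.~(\ref{eq:printed}) holds without this correction.

\appendix[Extension to the Unrestricted Event]
The same argument bounds the event of Eq.~(\ref{eq:printed}) itself, at the price of the through flow's share of the prefactor. With $q:=c/P>p$, the weighted inequality of arithmetic and geometric means gives
\begin{equation*}
K=\Big(\frac pq\Big)^q\Big(\frac{1-p}{1-q}\Big)^{1-q}<p+(1-p)=1~.
\end{equation*}

\begin{theorem}{(\textsc{Unrestricted Sample-Path Bound})}\label{th:unres}
In the model of Section~\ref{sec:model}, for all $0\le u\le t$ and $\sigma\ge-C_1u$,
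\begin{equation*}
\P\big(\Phi(t,u)>\sigma\big)\le K^{n_2}e^{-\gamma(C_1u+\sigma)}~.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Keep the notation from the proof of Theorem~\ref{th:main}, and set $X_k(r):=0$ for $r<u_k$. Redefine $T$ as the first time $r\ge0$ at which $X(r)\ge x$ and the right slope of $X$ is non-negative. Since $X(0)=0\le x$, the event $\Phi(t,u)>\sigma$ implies $T\le t$.

Let $L:=\beta^{n-C/P}e^{-\gamma(ny-x)}$. On $\{u\le T\le t\}$, Eq.~(\ref{eq:cond}) still holds, so $F$ has conditional probability at least $L$.

The event $\{T<u\}$ depends only on the cross sub-flows. On it, these alone satisfy $\sum_kX_k(T)\ge x$ and $P\sum_kZ_k(T)\ge C_2$. We apply the estimate of Eq.~(\ref{eq:cond}) to them, and that of Eq.~(\ref{eq:F}) to the independent through sub-flows. Given $\{T<u\}$, the event $F$ therefore has probability at least
\begin{equation*}
\beta^{n_2-\frac{C_2}{P}}e^{-\gamma(n_2y-x)}\cdot\rho^{n_1}e^{-\gamma n_1y}=K^{n_1}L~.
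\end{equation*}
As $K<1$, the two cases give $\P(F)\ge K^{n_1}L\,\P(T\le t)$. The claim follows because $\P(F)/L=K^ne^{-\gamma x}$.
\end{IEEEproof}

\end{document}
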